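# How Many Coordinates Must a Client Read? Correlation Aware Mean Estimation with Independent Local Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unbiased mean estimation when $n$ clients hold correlated vectors in $\mathbb R^d$ and each sends $k$ linear measurements, drawn i.i.d. across clients and independently of the data. Rand-$k$-Spatial reads $k$ coordinates per client, whereas the Rand-Proj-Spatial estimator of Jiang, Sharma and Joshi reads all $d$. We ask what error is possible with $q$ reads, when the degree of correlation is known and $n\to\infty$ with $nk/d\to\alpha$ and $nq/d\to\beta$.

We construct an encoder that runs in time almost linear in $q$, and find its limiting error for $k\to\infty$. This error is optimal, even against nonlinear decoders, among all encoders that read a uniformly random set of coordinates. For identical client vectors it is optimal under every reading pattern, and equals $1/\min\{\alpha,1-e^{-\beta}\}-1$. For fixed $\alpha$ and a fixed intermediate correlation, again under every reading pattern, $\Theta(k/\sqrt\varepsilon)$ reads are necessary and, for $k\to\infty$, sufficient to come within a factor $1+\varepsilon$ of the best dense encoder.

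## 1 Introduction

In distributed mean estimation, a server must approximate the average $\bar x$ of client vectors $x_1,\dots,x_n\in\mathbb R^d$ from short messages. Under Rand-$k$ sparsification [3], each client sends $k$ random coordinates. This saves computation as well as communication, because the other coordinates are never accessed.

Correlation between the vectors lets the server do better. Rand-$k$-Spatial [2] exploits it by changing only the decoder. Jiang, Sharma and Joshi [1] obtain a further gain with Rand-Proj-Spatial, in which each client applies its own Subsampled Randomized Hadamard Transform (SRHT). Each client must then read all $d$ coordinates. They list computation time as the first limitation of their method, and ask whether its error is optimal among non-adaptive estimators. We consider the two issues together:

> *If a client may read only $q$ coordinates before sending $k$ numbers, how small can the estimation error be?*

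As in [1], the estimator is *unbiased* and the encoder is *linear* and *non-adaptive*. Clients draw their encoders *independently from one distribution*, so they cannot divide the coordinates among themselves. The decoder is otherwise unrestricted and knows the degree of correlation. All results concern the limit $n\to\infty$ with $nk/d\to\alpha$ and $nq/d\to\beta$. The upper bounds also need $k\to\infty$, at any rate.

Our contributions are the following.

1. We construct Rand-Block-Spatial, which reads $q$ random coordinates and mixes them in small groups. Its limiting mean squared error (MSE) is given by one scalar equation (Theorem 4.2).
2. We prove a matching lower bound for every encoder that reads a uniformly random set, or more generally a *spread* set, whatever matrix it applies to that set (Theorem 4.3).
3. For arbitrary reading patterns, we find the exact optimum when the vectors are identical (Theorem 4.1). At a fixed intermediate correlation, the least possible excess over the best dense encoder is $\Theta((k/q)^2)$ (Theorems 4.2 and 4.4).

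## 2 Related Work

**Correlation aware mean estimation.** The closest works are [1] and [2]. The analysis in [1] covers identical and orthogonal vectors, and intermediate correlation is treated by simulation. Sparse maps such as Count Sketch, LDPC and fountain matrices are mentioned there as alternatives to SRHT. Permutation compressors [4], correlated quantization [5] and several collaborative compressors [6] use coordination between clients, which our model excludes. We know of no earlier lower bound for this problem in terms of the number of reads.

**Dense and sparse random matrices.** Our dense benchmark is the Marchenko–Pastur value familiar from randomly spread CDMA [7]. Particular sparse ensembles have been analyzed in [8, 9], and recursive "cavity" equations for sparse resolvents are well known [10, 11]. Lemma A.2 is an equation of this kind. The new point is the optimization over all admissible matrices.

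**Lower bounds for random designs.** Mourtada [12] used leverage scores to show that Gaussian designs are asymptotically the most favorable for least squares. Step 1 in the proof of Theorem 4.4 builds on that idea. Epperly and Webber [13] prove that random orthonormal embeddings are minimax optimal for sketched least squares. Neither work restricts the reads. The cost of sparse measurements in support recovery is studied in [14]. The coverage bound in Theorem 4.1 is standard for fountain codes [15].

## 3 Preliminaries

**Notation.** We write $\tau(X)=\operatorname{tr}(X)/d$, and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. A scalar added to a matrix denotes that multiple of the identity $I$.

**Problem Setup.** Let $1\le k\le q\le d$. A *$q$-local encoder* is a distribution of pairs $(\mathcal I,G)$, where $\mathcal I\subseteq[d]$ has $q$ elements and $G\in\mathbb R^{k\times d}$ vanishes outside the columns in $\mathcal I$. Client $i$ draws an independent copy $(\mathcal I_i,G_i)$, known to the server, and sends $G_ix_i$.

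We assume $GG^T=I$. This loses nothing, since orthonormalizing the rows and completing them inside $\mathbb R^{\mathcal I}$ can only help the server. Put
$$P_i=G_i^TG_i,\qquad S=\sum_iP_i .$$
Throughout,
$$n\to\infty,\qquad \alpha_n:=nk/d\to\alpha\in(0,\infty),\qquad \beta_n:=nq/d\to\beta\in[\alpha,\infty].$$

A sequence of encoders is *spread* if
$$\Pr(j\in\mathcal I)=q/d\ \text{ for all }j,\qquad \max_{j\ne l}\Pr(l\in\mathcal I\mid j\in\mathcal I)\to0 .$$
This condition concerns only the set $\mathcal I$. For finite $\beta$, it holds whenever $\mathcal I$ is uniformly random.

**Error Metric.** In [1, 2], correlation is measured by $\mathcal R=\sum_{i\neq l}\langle x_i,x_l\rangle/\sum_i\|x_i\|^2$. Fix $\rho\in(0,1]$, put $\rho_n=\rho+(1-\rho)/n$, and define
$$\mathcal X_\rho=\Big\{(x_1,\dots,x_n):\ \|\bar x\|^2\le\rho_n,\ \ \frac1n\sum_i\|x_i-\bar x\|^2\le1-\rho_n\Big\}.$$
Both constraints are tight exactly when $\frac1n\sum_i\|x_i\|^2=1$ and $\mathcal R=\rho(n-1)$. By convexity, the worst case for any linear decoder occurs at such an input. The error of an encoder is
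$$\mathrm{Err}=\inf_{\hat x}\ \sup_{x\in\mathcal X_\rho}\mathbb E\|\hat x-\bar x\|^2,$$
where the infimum is over all measurable decoders that are unbiased on $\mathcal X_\rho$.

**The Rand-Proj-Spatial Decoder.** Let $t=(1-\rho)/\rho$. The transformation proposed in [1] is $T(\lambda)=1+\rho(\lambda-1)=\rho(t+\lambda)$. It gives
$$\hat x=\frac1{\theta_n(t)}(t+S)^\dagger\sum_iP_ix_i,\qquad \theta_n(t):=\mathbb E\,\tau\big(S(t+S)^\dagger\big).\tag{1}$$

## 4 The Rand-Block-Spatial Estimator

Choose a group length $L\le\sqrt k$ that tends to infinity, as slowly as desired, and let $\ell=\lfloor Lk/q\rfloor$. Each client does the following.

1. It draws $q$ distinct coordinates uniformly, in random order, and multiplies them by independent random signs.
2. It forms $\lfloor q/L\rfloor$ groups of $L$ coordinates and discards the remainder.
3. It draws $U$, the first $\ell$ rows of a Haar orthogonal $L\times L$ matrix, applies $U$ to every group, and sends the results.

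The message has at most $k$ entries and takes $O(q+kL)$ operations to produce. The server decodes by (1). When $\rho=1$, it replaces $t=0$ by any $t_n>0$ with $\theta_n(t_n)\ge\theta_n(0)-1/n$. The estimator is unbiased on every input (Lemma A.1).

For fixed $\rho<1$ and finite $\beta$, decoding is also fast. A product with $S$ costs $O(dL)$ operations. The norm of $S$ is at most the largest number of clients reading one coordinate, which is $O(\log d)$ with probability tending to one. Conjugate gradients therefore solves the system in (1), to relative error $\varepsilon$ in the energy norm, in $O(dL\sqrt{\log d}\log(1/\varepsilon))$ operations. As in [1], the normalizing constant is data independent and is computed beforehand.

### 4.1 Identical Client Vectors ($\rho=1$)

**Theorem 4.1 (Optimal MSE under Full Correlation).** *Let $\rho=1$. Every sequence of $q$-local encoders satisfies*
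$$\liminf\mathrm{Err}\ge\frac1{\min\{\alpha,\,1-e^{-\beta}\}}-1 .$$
*If $\beta<\infty$ and $k\to\infty$, the worst-case MSE of Rand-Block-Spatial converges to this value.*

The proof is in Appendix A.6. When $S$ has rank $nk$, [1, Theorem 4.3] gives SRHT the error $d/(nk)-1$. For $\alpha<1$ and $k\to\infty$, Theorem 4.1 shows that the same limiting error is attainable exactly when
$$\lim\frac qk\ \ge\ \frac1\alpha\ln\frac1{1-\alpha}.$$
At $nk=d/2$, for example, $1.39k$ reads suffice and $1.38k$ do not.

### 4.2 Varying Degrees of Correlation ($0<\rho<1$)

For finite $\beta$, let $M\sim\mathrm{Poisson}(\beta)$. For $\omega\in[0,1]$, define
$$\vartheta(\omega)=\mathbb E\frac{\omega M}{t+\omega M},\qquad a(\omega)=\beta\omega+(1-\omega)\vartheta(\omega).$$
The function $a$ increases strictly from $0$ to $\beta$ (Lemma A.4). Let $\omega_*$ solve $a(\omega_*)=\alpha$, and put
$$\theta_*=\vartheta(\omega_*),\qquad e_*=\rho\,(1/\theta_*-1).\tag{2}$$
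For the dense benchmark, let $\theta_\infty$ be the unique root in $(0,1)$ of
$$\chi(u)=(\alpha-u)(1-u)-tu,$$
and put $e_\infty=\rho(1/\theta_\infty-1)$. Note that $\theta_\infty<\alpha$.

**Theorem 4.2 (MSE of Rand-Block-Spatial).** *Let $0<\rho<1$, $\beta<\infty$ and $k\to\infty$. The worst-case MSE of Rand-Block-Spatial converges to $e_*$. Moreover, $0\le e_*-e_\infty\le C/\beta^2$, where $C$ depends only on $\alpha$ and $\rho$.*

**Theorem 4.3 (Exact Lower Bound for Spread Encoders).** *Let $0<\rho<1$ and $\beta<\infty$. Every spread sequence of $q$-local encoders satisfies $\liminf\mathrm{Err}\ge e_*$.*

The proofs are in Appendices A.3–A.5. They rest on the following picture. Each coordinate is read by a Poisson number of clients, and each of them adds an independent amount to the precision with which the server knows that coordinate. The encoder influences only the distribution of these amounts. A constant amount makes the best use of the communication budget, and mixing within groups makes the amounts constant.

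### 4.3 Arbitrary Reading Patterns

An encoder might favor some coordinates, or always read certain coordinates together. Neither improves the order of the excess error.

**Theorem 4.4 (Lower Bound for All Encoders).** *Let $0<\rho<1$. There is $\gamma=\gamma(\alpha,\rho)>0$ such that, for every $\beta\in[\alpha,\infty]$, every sequence of $q$-local encoders satisfies*
$$\liminf\mathrm{Err}\ge e_\infty+\gamma/\beta^2 .$$

The proof is in Appendix A.7. The case $\beta=\infty$ includes SRHT, so Rand-Block-Spatial asymptotically loses at most $O((k/q)^2)$ against the estimator of [1]. Theorems 4.2 and 4.4 immediately give the following.

**Corollary 4.5 (Number of Reads).** *Fix $\alpha$ and $0<\rho<1$, and let $k\to\infty$. The infimum of the limiting ratios $q/k$ at which $\limsup\mathrm{Err}\le(1+\varepsilon)e_\infty$ is attainable is $\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$.*

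## 5 Numerical Values

The table evaluates the limiting formulas at $\alpha=1$. The column $q=k$ is the limit for Rand-$k$-Spatial.

| | $q=k$ | $q=2k$ | $q=4k$ | dense benchmark |
|---|---|---|---|---|
| $\rho=0.5$ | 0.859 | 0.820 | 0.811 | 0.809 |
| $\rho=0.9$ | 0.644 | 0.406 | 0.363 | 0.354 |
| $\rho=1$ | 0.582 | 0.157 | 0.019 | 0 |

In each row, reading $2k$ coordinates gives more than 70% of the gain available from reading all $d$.

## 6 Limitations

**1) Exactness.** For $0<\rho<1$, we prove that $e_*$ is optimal only among spread encoders. For other encoders, the excess over $e_\infty$ is determined up to a factor depending on $\alpha$ and $\rho$.

**2) Model.** The results are asymptotic, the decoder knows $\rho$, and the construction needs $k\to\infty$. Coordinated clients can evade the lower bounds: for $nk=d$, permutation compressors [4] recover identical vectors exactly with $q=k$.

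## 7 Conclusion

For i.i.d. linear encoders in the regime studied here, almost all of the benefit of dense projections is available with a constant number of reads per transmitted number. The remaining error is given exactly by (2) for spread encoders, and up to constants in general. It remains open whether (2) is a lower bound for every reading pattern, and what the optimum is for bounded $k$.

## References

[1] S. Jiang, P. Sharma, G. Joshi. Correlation aware sparsified mean estimation using random projection. NeurIPS, 2023.

[2] D. Jhunjhunwala, A. Mallick, A. Gadhikar, S. Kadhe, G. Joshi. Leveraging spatial and temporal correlations in sparsified mean estimation. NeurIPS, 2021.

[3] J. Konečný, P. Richtárik. Randomized distributed mean estimation: accuracy vs. communication. Front. Appl. Math. Stat., 2018.

[4] R. Szlendak, A. Tyurin, P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. ICLR, 2022.

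[5] A. T. Suresh, Z. Sun, J. H. Ro, F. Yu. Correlated quantization for distributed mean estimation and optimization. ICML, 2022.

[6] H. Vardhan, A. Mazumdar. Collaborative compressors in distributed mean estimation with limited communication budget. TMLR, 2025.

[7] D. Tse, S. Hanly. Linear multiuser receivers: effective interference, effective bandwidth and user capacity. IEEE Trans. Inf. Theory, 1999.

[8] M. Yoshida, T. Tanaka. Analysis of sparsely-spread CDMA via statistical mechanics. ISIT, 2006.

[9] O. Shental, B. Zaidel, S. Shamai. Low-density code-domain NOMA: better be regular. arXiv:1705.03326.

[10] T. Rogers, I. Pérez Castillo, R. Kühn, K. Takeda. Cavity approach to the spectral density of sparse symmetric random matrices. Phys. Rev. E, 2008.

[11] C. Bordenave, M. Lelarge. Resolvent of large random graphs. Random Struct. Algorithms, 2010.

[12] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. Ann. Statist., 2022.

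[13] E. Epperly, R. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

[14] W. Wang, M. Wainwright, K. Ramchandran. Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. IEEE Trans. Inf. Theory, 2010.

[15] A. Shokrollahi. Raptor codes. IEEE Trans. Inf. Theory, 2006.

[16] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[17] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

## Appendix A: All Proof Details

### A.1 Reduction to a trace

The first part of the next lemma uses the standard Gaussian-prior argument that goes back to Pinsker.

**Lemma A.1.**

*(a) If $\limsup\theta_n(t)\le\theta$, then $\liminf\mathrm{Err}\ge\rho(1/\theta-1)$.*

*(b) Suppose the law of $P_1$ is invariant under conjugation by signed permutation matrices. Then (1), with any positive parameter in place of $t$, is unbiased on all inputs. For $\rho<1$ and parameter $t$, its worst-case MSE on $\mathcal X_\rho$ is $\rho/\theta_n(t)-\rho_n$. For $\rho=1$ and parameter $s>0$, its worst-case MSE is at most $1/\theta_n(s)-1$.*

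*Proof.* Consider the prior $x_i=z+\xi_i$, with independent $z\sim N(0,\rho I/d)$ and $\xi_i\sim N(0,(1-\rho)I/d)$. The posterior mean of $z$ is $m=(t+S)^\dagger\sum_iP_ix_i$, and
$$\mathbb E\|m\|^2=\rho\,\theta_n(t),\qquad \mathbb E\|z-m\|^2=\rho(1-\theta_n(t)).$$

(a) Let $\hat x$ be unbiased with MSE at most $e$ on $\mathcal X_\rho$. Multiply it by $\rho_n/(\rho_n+e)$ and project onto the unit ball. By the bias–variance decomposition, the resulting estimator $\tilde x$ has MSE at most $\rho_ne/(\rho_n+e)$ on $\mathcal X_\rho$.

Scale the prior by a fixed $\lambda<1$. The input then lies in $\mathcal X_\rho$ with probability tending to one. Also $\|\tilde x\|\le1$, $\mathbb E\|\bar x\|^4=O(1)$ and $\mathbb E\|\bar x-z\|^2\le1/n$. Hence
$$\lambda^2\rho(1-\theta_n(t))\le\mathbb E\|\tilde x-z\|^2\le\frac{\rho_ne}{\rho_n+e}+o(1),$$
uniformly in the decoder. Let $n\to\infty$ and then $\lambda\uparrow1$.

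(b) For $s>0$, the matrix $\mathbb E[(s+S)^{-1}P_i]$ commutes with all signed permutations, so it is scalar. By exchangeability it equals $\theta_n(s)I/n$. This proves unbiasedness.

The MSE is a nonnegative quadratic form, invariant under signed permutations of coordinates and under permutations of clients. It therefore equals $u\|\bar x\|^2+\frac vn\sum_i\|x_i-\bar x\|^2$ for some $u,v\ge0$. Its supremum on $\mathcal X_\rho$ is $u\rho_n+v(1-\rho_n)$, which is also its average under the unscaled prior. For $\rho<1$, that average is
$$\mathbb E\|m/\theta_n(t)\|^2-\mathbb E\|\bar x\|^2=\rho/\theta_n(t)-\rho_n.$$
For identical vectors, $\hat x=S(s+S)^{-1}\bar x/\theta_n(s)$. Since $0\preceq S(s+S)^{-1}\preceq I$, we get $\mathbb E\|\hat x\|^2\le\|\bar x\|^2/\theta_n(s)$. ∎

### A.2 A Poisson number of clients

Fix $t>0$. Replace the $n$ clients by a Poisson process $\eta$ with intensity $\mu=n\cdot\mathrm{Law}(\mathcal I,G)$. In this model, write
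$$R=(t+S)^{-1},\qquad H=\mathbb E[SR]=I-t\,\mathbb ER,\qquad\theta=\tau(H).$$
Adding a client changes $SR=I-tR$ by a matrix of rank at most $k$ and norm at most one. Therefore $|\theta-\theta_n(t)|\le k\sqrt n/d\to0$, and it suffices to study $\theta$.

Let $D_vF=F(\eta+\delta_v)-F(\eta)$. We use three facts about bounded functionals of a Poisson process [16, Chapters 4, 18 and 20].

- **(P1) Mecke's formula.** $\mathbb E\sum_{v\in\eta}F(v,\eta)=\int\mathbb EF(v,\eta+\delta_v)\,d\mu(v)$. Its iterate applies to sums over ordered pairs of distinct points.
- **(P2) Variance bounds.** $\int(\mathbb ED_vF)^2\,d\mu\le\operatorname{Var}F\le\int\mathbb E(D_vF)^2\,d\mu$.
- **(P3) Covariance identity.** $\operatorname{Cov}(F_1,F_2)=\int\mathbb E[D_vF_1(\eta)\,D_vF_2(\eta')]\,d\mu$. Here $\eta'$ keeps each point of $\eta$ with probability $s$ and adds an independent process of intensity $(1-s)\mu$, with $s$ uniform on $[0,1]$.

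For an additional *test client* $(\mathcal I,G)$, put
$$P=G^TG,\qquad R^+=(t+S+P)^{-1},\qquad h=GR^+G^T.$$
The Woodbury identity gives
$$I-h=(I+GRG^T)^{-1},\quad GR^+=(I-h)GR,\quad R^+=R-RG^T(I-h)GR.\tag{3}$$
By (P1),
$$H=\int\mathbb E[G^T(I-h)GR]\,d\mu,\qquad\theta=\frac1d\int\mathbb E\operatorname{tr}h\,d\mu.\tag{4}$$

### A.3 The limiting equations for spread encoders

Assume that $\beta<\infty$ and the encoders are spread. Then
$$\mu(j\in\mathcal I)=\beta_n,\qquad \zeta_n:=\max_{j\ne l}\mu(j,l\in\mathcal I)\to0.$$
Let $r_j=R_{jj}\in(0,1/t]$. For a test client with columns $g_l$, and for $j\in\mathcal I$, define
$$W_j=\Big(I+\sum_{l\ne j}r_lg_lg_l^T\Big)^{-1},\qquad c_j=g_j^TW_jg_j\in[0,1].$$
Let $\pi_j$ be the joint law of $(r_j,c_j)$ when the test client is drawn independently of $\eta$, conditioned on $j\in\mathcal I$.

For a law $\nu$ on $[0,1]$, take independent $c,c^{(1)},c^{(2)},\ldots\sim\nu$ and $M\sim\mathrm{Poisson}(\beta)$. Put
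$$y=t+\sum_{i\le M}c^{(i)},\qquad\Theta(\nu)=1-t\,\mathbb E\frac1y,\qquad A(\nu)=\beta\,\mathbb E\frac{cy}{c+y}.$$

**Lemma A.2.** *Let $j$ be uniform on $[d]$. Take any subsequence along which the random law $\pi_j$ converges in distribution, and let $\nu$ be the second marginal of its random limit $\pi$. Along this subsequence,*
$$\theta\to\mathbb E\,\Theta(\nu),\qquad\text{and}\qquad\alpha=\mathbb E[\Theta(\nu)+A(\nu)].$$

Every subsequence contains such a subsequence, because the laws on $[0,1/t]\times[0,1]$ form a compact metric space.

*Proof.* Constants $C$ may depend on $t$, $\beta$ and the test polynomials below.

**Removing off-diagonal entries.** Let $R_{\mathcal I}$ be the principal submatrix of $R$ on $\mathcal I$, and $\hat R_{\mathcal I}$ its diagonal part. Since $\|R\|_F^2\le d/t^2$,
$$\frac1d\int\|R_{\mathcal I}-\hat R_{\mathcal I}\|_F^2\,d\mu\le\zeta_n/t^2.\tag{5}$$
View $G$ as a $k\times q$ matrix, and set $N(X)=G^T(I+GXG^T)^{-1}G$. By (3), the $\mathcal I\times\mathcal I$ blocks of $G^T(I-h)G$, $PR^+$ and $R^+$ are
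$$N(X),\qquad N(X)X,\qquad X-XN(X)X,$$
evaluated at $X=R_{\mathcal I}$. These maps are $C$-Lipschitz in Frobenius norm on $0\preceq X\preceq I/t$, because $\|N(X)\|\le1$ and $N(X)-N(Y)=N(X)(Y-X)N(Y)$.

At $X=\hat R_{\mathcal I}$, the Sherman–Morrison formula gives their $j$-th diagonal entries as
$$\frac{c_j}{1+r_jc_j},\qquad\frac{r_jc_j}{1+r_jc_j},\qquad\frac{r_j}{1+r_jc_j}.$$
By (5) and Cauchy–Schwarz, the errors made by this replacement satisfy $\frac1d\int\sum_{j\in\mathcal I}|\mathrm{error}_j|\,d\mu\le C\sqrt{\zeta_n}$.

By (4), $\alpha_n-\theta=\frac1d\int\mathbb E\operatorname{tr}[G^T(I-h)G]\,d\mu$. Also $\theta=\frac1d\sum_j\mathbb E(1-tr_j)$. Passing to the limit gives
$$\theta\to\mathbb E\,\mathbb E_\pi(1-tr),\qquad\alpha_n-\theta\to\beta\,\mathbb E\,\mathbb E_\pi\frac c{1+rc}.\tag{6}$$

For a polynomial $\varphi$, (P1) and the identity $1-tr_j=(SR)_{jj}$ give
$$\mathbb E[(1-tr_j)\varphi(r_j)]=\int_{j\in\mathcal I}\mathbb E[(PR^+)_{jj}\,\varphi(R^+_{jj})]\,d\mu.$$
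The replacement error tends to zero in mean absolute value over $j$. Hence, almost surely,
$$\mathbb E_\pi[(1-tr)\varphi(r)]=\beta\,\mathbb E_\pi\Big[\frac{rc}{1+rc}\,\varphi\Big(\frac r{1+rc}\Big)\Big].\tag{7}$$
This holds simultaneously for all monomials, and therefore for all continuous $\varphi$.

**Independence of $r$ and $c$.** Let $\Delta_l=-D_vr_l$. By (3),
$$0\le\Delta_l\le\sum_{m\in\mathcal I_v}R_{lm}^2.$$
Mark quantities computed from a second configuration $\eta'$ by a prime. Every row of $R$ and $R'$ has squared norm at most $t^{-2}$. Separating equal and unequal summation indices gives
$$\int\Delta_j\Delta'_l\,d\mu(v)\le\beta_n\Gamma_{jl}+\zeta_nt^{-4},\qquad\Gamma_{jl}:=\sum_mR_{jm}^2R_{lm}'^{\,2},\qquad\sum_l\Gamma_{jl}\le t^{-4}.\tag{8}$$

Adding $v$ changes $W_j$ to $\widetilde W=(W_j^{-1}-E)^{-1}$, where $E=\sum_{l\ne j}\Delta_lg_lg_l^T$. Since $\widetilde W\preceq I$ and $0\preceq E\preceq I/t$,
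$$0\preceq\widetilde W-W_j=W_jEW_j+W_jE\widetilde WEW_j\preceq(1+1/t)\,W_jEW_j .$$
Thus
$$0\le D_vc_j\le(1+1/t)\sum_{l\in\mathcal I\setminus j}w_{jl}\Delta_l,\qquad w_{jl}:=(g_l^TW_jg_j)^2.$$
Moreover $\sum_lw_{jl}\le\|W_jg_j\|^2\le1$, because $GG^T=I$.

For polynomials $\varphi$ and $\psi$, (P3) and (8) now give
$$\frac1d\int\sum_{j\in\mathcal I}\big|\operatorname{Cov}(\varphi(r_j),\psi(c_j))\big|\,d\mu\le\frac Cd\int\mathbb E\sum_{\substack{j,l\in\mathcal I\\ j\ne l}}w'_{jl}(\Gamma_{jl}+\zeta_n)\,d\mu\le C\zeta_n.$$
For the term with $\Gamma$, we used $w'_{jl}\le1$, the bound $\mu(j,l\in\mathcal I)\le\zeta_n$, and the fact that $\Gamma$ does not depend on the test client. For the other term, we used $\sum_lw'_{jl}\le1$.

Since $r_j$ does not depend on the test client, the covariance under $\pi_j$ is the average of these covariances. Hence $\pi$ is almost surely a product measure.

**Identifying the law of $r$.** We have $1/r_j\le t+S_{jj}$, so $\mathbb E[1/r_j]\le t+\beta_n$. By lower semicontinuity, $\pi$ almost surely gives no mass to $r=0$.

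Put $y=1/r$. For $x>0$, take $\varphi(r)=r^{-1}e^{-x/r}$ in (7), extended by $\varphi(0)=0$. Independence yields
$$\mathbb E_\pi[(y-t)e^{-xy}]=\beta\,\mathbb E_\nu[ce^{-xc}]\ \mathbb E_\pi[e^{-xy}].$$
This is a linear differential equation for the Laplace transform of $y$. Its solution with value one at zero is
$$\mathbb E_\pi e^{-xy}=e^{-\Psi(x)},\qquad\Psi(x)=tx+\beta\big(1-\mathbb E_\nu e^{-xc}\big).\tag{9}$$
So $y$ has the law of $t+\sum_{i\le M}c^{(i)}$, and (6) becomes the claim. ∎

### A.4 Proof of Theorem 4.3

The Poisson identity $\mathbb E[Mg(M)]=\beta\,\mathbb Eg(M+1)$ gives, with $y=t+\omega M$,
$$\Theta(\delta_\omega)=\vartheta(\omega)=\beta\omega\,\mathbb E\frac1{y+\omega},\qquad A(\delta_\omega)=\omega(\beta-\vartheta(\omega))=a(\omega)-\vartheta(\omega).\tag{10}$$
The function $\vartheta$ is continuous and strictly increasing, and $0\le\Theta(\nu)\le\vartheta(1)$ for every $\nu$.

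The next lemma is the main inequality. Its last step is the classical single-crossing argument.

**Lemma A.3 (Constant Contributions Are Optimal).** *If $\Theta(\nu)=\vartheta(\omega)$, then $A(\nu)\ge A(\delta_\omega)$.*

*Proof.* Let $\Psi$ be as in (9). Since $t\le\Psi'\le t+\beta$, it has a smooth inverse $X$ on $[0,\infty)$, which grows at most linearly. Use $1/s=\int_0^\infty e^{-xs}dx$ and substitute $u=\Psi(x)$. This gives
$$\mathbb E\frac1y=\int_0^\infty X'(u)e^{-u}du=\int_0^\infty X(u)e^{-u}du$$
and
$$A(\nu)=\int_0^\infty(\Psi'-t)\Psi'e^{-\Psi}dx=\int_0^\infty\frac{e^{-u}}{X'(u)}du-t .$$
Let $\Psi_0$ and $X_0$ correspond to $\delta_\omega$, and put $Y=X-X_0$. The hypothesis says that $\int_0^\infty Ye^{-u}du=0$.

The function $\log\mathbb E_\nu e^{-xc}+\omega x$ is convex and vanishes at zero. It is therefore nonpositive up to some $x_0\in[0,\infty]$, and nonnegative afterwards. Thus $\Psi\ge\Psi_0$ before $x_0$ and $\Psi\le\Psi_0$ after it. With $u_0=\Psi_0(x_0)$, we obtain $Y\le0$ before $u_0$ and $Y\ge0$ after it.

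Convexity of $s\mapsto1/s$ and an integration by parts give
$$A(\nu)-A(\delta_\omega)\ge-\int_0^\infty\frac{e^{-u}}{X_0'(u)^2}\,Y'(u)\,du=-\int_0^\infty\kappa(u)Y(u)e^{-u}du .$$
Here, with $x=X_0(u)$,
$$\kappa(u)=\Psi_0'(x)^2-2\Psi_0''(x)=(t+\beta\omega e^{-\omega x})^2+2\beta\omega^2e^{-\omega x}.$$
This function is bounded and nonincreasing. Since $\int_0^\infty Ye^{-u}du=0$, the lower bound equals
$$\int_0^\infty\big(\kappa(u_0)-\kappa(u)\big)Y(u)e^{-u}du,$$
and this integrand is nonnegative. ∎

**Lemma A.4.** *The function $a\circ\vartheta^{-1}$ is strictly increasing and convex.*

*Proof.* Let $y=t+\omega M$. Then $\vartheta'=t\,\mathbb E[M/y^2]>0$ and
$$a'-\vartheta'=\beta-\vartheta-\omega\vartheta'=\mathbb E[M-1+t^2/y^2].$$
Consequently,
$$\frac{a'}{\vartheta'}=1+t+\frac{\mathbb E[(M-1)(1-t^2/y^2)]}{t\,\mathbb E[M/y^2]}.$$
The term $M=0$ contributes nothing to the numerator, so the numerator is nonnegative and increases with $\omega$. The denominator decreases with $\omega$. ∎

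*Proof of Theorem 4.3.* Take a subsequence as in Lemma A.2. Lemma A.3, (10) and Jensen's inequality give
$$\alpha\ge\mathbb E\big[a(\vartheta^{-1}(\Theta(\nu)))\big]\ge a\big(\vartheta^{-1}(\lim\theta)\big).$$
Hence $\limsup\theta\le\vartheta(\omega_*)=\theta_*$. Lemma A.1(a) completes the proof. ∎

### A.5 Proof of Theorem 4.2

Rounding in the construction changes $k$ and $q$ by factors tending to one. We may therefore assume that the groups partition $\mathcal I$ and produce exactly $k$ rows. The encoder is spread and invariant under signed permutations. By Lemma A.1(b), the first claim follows once we show that $\theta\to\theta_*$.

**Concentration of $c_j$.** If $\ell=L$, then $c_j=1$. Otherwise, the matrix applied to a group is distributed as the first $\ell$ rows of a Haar element of $SO(L)$. A function on $SO(L)$ that is $1$-Lipschitz in Frobenius norm has variance $O(1/L)$ [17, Theorem 5.17].

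Fix the group containing $j$, and fix values $r_l\in[0,1/t]$ for its other coordinates. Since $G$ is block diagonal, $c_j$ and the numbers $g_l^TW_jg_j$ for $l$ in this group are entries of
$$U^T(I+U\hat RU^T)^{-1}U.$$
Here the signs are absorbed in $U$, and $\hat R$ is diagonal with entries $r_l$, except for a zero at $j$.

These entries are $C(t)$-Lipschitz in $U$, so their variances are $O(1/L)$. For $l\ne j$, the entry $g_l^TW_jg_j$ is odd in $g_j$ and has mean zero. Hence $\bar c(r):=\mathbb E_Uc_j$ satisfies
$$\Big|\frac{\partial\bar c}{\partial r_l}\Big|=\mathbb E_Uw_{jl}\le\frac CL.$$
Apply (P2), and then (8) with $\eta'=\eta$. Summing over $l,l'$ in the group,
$$\operatorname{Var}_\eta\bar c\le\frac C{L^2}\sum_{l,l'}\mathbb E\int\Delta_l\Delta_{l'}\,d\mu\le C\Big(\frac1L+\zeta_n\Big).$$

By permutation invariance, $\mathbb E\bar c$ depends on neither $j$ nor the group. Every limit $\nu$ in Lemma A.2 is therefore a deterministic point mass $\delta_\omega$. That lemma and (10) give $a(\omega)=\alpha$. So $\omega=\omega_*$ and $\theta\to\theta_*$.

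**Distance from the dense benchmark.** Write $\omega=\omega_*$ and $y=t+\omega M$. By (10),
$$\frac{\chi(\theta_*)}t=\beta\omega\Big(\mathbb E\frac y{y+\omega}\,\mathbb E\frac1y-\mathbb E\frac1{y+\omega}\Big)=\beta\omega^2\operatorname{Cov}\Big(\frac1{y+\omega},\frac1y\Big).$$
Both arguments of the covariance are decreasing, $(\omega/t^2)$-Lipschitz functions of $M$. Since $\operatorname{Var}M=\beta$ and $\beta\omega\le\alpha$, the right side lies in $[0,\alpha^4/(t^4\beta^2)]$.

The interval $[0,\min\{\alpha,1\}]$ contains $\theta_*$ and $\theta_\infty$, and $\chi'\le-t$ on it. Therefore
$$0\le\theta_\infty-\theta_*\le\frac{\alpha^4}{t^4\beta^2}.$$
Finally, $\alpha-\theta_*\le\beta\omega\le\alpha$, so Jensen's inequality in (10) gives $\theta_*\ge(\alpha-\theta_*)/(t+\alpha+1)$. Thus $\theta_*\ge\alpha/(t+\alpha+2)$, and $e_*-e_\infty\le C/\beta^2$ follows. ∎

### A.6 Proof of Theorem 4.1

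The rank of $S$ is at most $nk$, and at most the number of coordinates read by some client. By concavity of $p\mapsto1-(1-p)^n$,
$$\theta_n(0)=\frac{\mathbb E\operatorname{rank}S}d\le\min\{\alpha_n,\ 1-(1-q/d)^n\}.$$
Lemma A.1(a) gives the lower bound.

For Rand-Block-Spatial and each fixed $t>0$, Appendix A.5 gives $\theta_n(0)\ge\theta_n(t)\to\theta_*(t)$. Let $t\downarrow0$ along a sequence on which $\omega_*$ converges.

- If $\omega_*\to0$, then $a(\omega_*)=\alpha$ forces $\theta_*\to\alpha$.
- If the limit is positive, then $\theta_*\to\Pr(M>0)=1-e^{-\beta}$.

In both cases, $\liminf\theta_n(0)\ge\min\{\alpha,1-e^{-\beta}\}$. Lemma A.1(b) and the choice of $t_n$ give the upper bound. ∎

### A.7 Proof of Theorem 4.4

We work in the Poisson model at a fixed $n$. Write $\alpha,\beta$ for $\alpha_n,\beta_n$, and define $\chi$ and $\theta_\infty$ accordingly. Constants depend only on $t$ and $\alpha$, and are uniform for $\alpha$ in compact subsets of $(0,\infty)$. By Lemma A.1(a), it suffices to prove
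$$\delta:=\theta_\infty-\theta\ge\frac1{C\beta^2}.\tag{11}$$

Define
$$V=\frac1d\int\mathbb E\Big\|h-\frac\theta\alpha I\Big\|_F^2d\mu,\qquad\Lambda=\frac1d\int\mathbb E\operatorname{tr}[h(I-h)]\,d\mu=\theta-\frac{\theta^2}\alpha-V.$$
We show that near-optimality makes $V$ small, while locality makes it large.

**Step 1: Consequences of near-optimality.** Let $Q$ be a deterministic orthogonal projection, and put $F=(\mathbb ER)^{-1/2}(I-Q)$. By (3), (4) and Cauchy–Schwarz,
$$\tau(HF)=\frac1d\int\mathbb E\big\langle R^{1/2}G^T(I-h),\,R^{1/2}FG^T\big\rangle\,d\mu\le\sqrt{\Lambda\,(\alpha-\tau(Q\Sigma))},$$
where $\Sigma=\int P\,d\mu$ satisfies $\tau(\Sigma)=\alpha$.

We have $H(\mathbb ER)^{-1/2}=f(H)$ for $f(u)=\sqrt t\,u/\sqrt{1-u}$. This function is increasing and convex on $[0,1)$, with $f(0)=0$. Its tangent at $\theta$ lies below $f$, and is at most $f'(\theta)$ on $[0,1]$. Replacing $f$ by that tangent in $\tau(f(H)(I-Q))$ yields
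$$f(\theta)-f'(\theta)\tau(Q)\le\sqrt{\Lambda\,(\alpha-\tau(Q\Sigma))}.\tag{12}$$

With $Q=0$, this says
$$0\le\alpha\Lambda-f(\theta)^2=\frac\theta{1-\theta}\chi(\theta)-\alpha V.$$
Since $0<\theta<1$, it follows that $\chi(\theta)\ge0$, and hence $\theta\le\theta_\infty<1$. Also $\chi(\theta)\le(1+t+\alpha)\delta$. Therefore
$$\delta\ge0,\qquad V\le C\delta,\qquad0\le\alpha\Lambda-f(\theta)^2\le C\delta.\tag{13}$$

Suppose that $\delta\le\theta_\infty/2$. Then $\Lambda\ge f(\theta)^2/\alpha\ge1/C$. Whatever the sign of its left side, (12) implies
$$f(\theta)^2-2f(\theta)f'(\theta)\tau(Q)\le\Lambda(\alpha-\tau(Q\Sigma)).$$
Together with (13), this gives a constant $C_0$ such that
$$\tau(Q\Sigma)\le C_0\big(\delta+\tau(Q)\big)\qquad\text{for every orthogonal projection }Q.\tag{14}$$

**Step 2: Discarding frequently read coordinates.** Put
$$z_0=\alpha-(1+t)\theta_\infty=\theta_\infty(\alpha-\theta_\infty)>0,\qquad\epsilon=\min\Big\{\frac{\theta_\infty}2,\frac{z_0}{4C_0}\Big\}.$$
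If $\delta>\min\{\epsilon,1/\beta\}$, then (11) holds because $\beta\ge\alpha$. Assume from now on that $\delta\le\min\{\epsilon,1/\beta\}$.

The numbers $b_j=\mu(j\in\mathcal I)$ have average $\beta$. Let $\mathcal J=\{j:b_j\le\beta/\epsilon\}$, and let $J$ be the coordinate projection onto $\mathcal J$. Markov's inequality gives $\tau(I-J)\le\epsilon$. By (14),
$$\tau(J\Sigma)\ge\alpha-2C_0\epsilon\ge\alpha-z_0/2.\tag{15}$$

Every $P$ is dominated by the coordinate projection onto its set $\mathcal I$. Hence $\Sigma\preceq\operatorname{diag}(b_j)$ and $\|J\Sigma J\|\le\beta/\epsilon$.

Now let $Q$ be the spectral projection of $\Sigma$ for eigenvalues above $2C_0$. Then $\tau(Q)\le\tau(Q\Sigma)/(2C_0)$, so (14) gives $\tau(Q\Sigma)\le2C_0\delta$. Splitting the last factor below as $(I-Q)\Sigma+Q\Sigma$, we obtain
$$\tau(J\Sigma J\Sigma)\le2C_0\alpha+\frac\beta\epsilon\cdot2C_0\delta\le C.\tag{16}$$

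**Step 3: Overlaps force fluctuations.** For two test clients $(\mathcal I,G)$ and $(\mathcal I',G')$, put
$$R^{++}=(t+S+P+P')^{-1},\qquad K=GR^{++}G'^T,\qquad O=GJG'^T.$$
Apply (P1) to pairs, and use $SRS=S-tSR$. This gives
$$\begin{aligned}
Z&:=\frac1d\iint\mathbb E\langle K,O\rangle\,d\mu\,d\mu=\mathbb E\,\tau\Big(J\sum_{i\ne i'}P_iRP_{i'}\Big)\\
&=\tau(J\Sigma)-t\,\tau(JH)-\mathbb E\,\tau\Big(J\sum_iP_iRP_i\Big).
\end{aligned}$$
Both $H$ and $\mathbb E\sum_iP_iRP_i$ are positive semidefinite with normalized trace $\theta\le\theta_\infty$. By (15),
$$Z\ge\alpha-z_0/2-(1+t)\theta_\infty=z_0/2.\tag{17}$$

Adding the second test client decreases the matrix $h$ of the first by
$$G(R^+-R^{++})G^T=K\,(I-G'R^{++}G'^T)^{-1}K^T\succeq KK^T.$$
Let $B$ be the expectation of this decrease. The lower bound in (P2), applied to each entry of $h$, gives
$$\frac1d\iint\|B\|_F^2\,d\mu\,d\mu\le V.$$

Let $\Pi$ be the orthogonal projection onto the column space of $O$. Its rank is at most $m:=|\mathcal I\cap\mathcal I'\cap\mathcal J|$. Hence
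$$\mathbb E\langle K,O\rangle=\mathbb E\langle\Pi K,O\rangle\le\sqrt{\operatorname{tr}(\Pi B)}\,\|O\|_F\le m^{1/4}\|B\|_F^{1/2}\|O\|_F .$$
Furthermore,
$$\frac1d\iint m\,d\mu\,d\mu=\frac1d\sum_{j\in\mathcal J}b_j^2\le\frac{\beta^2}\epsilon,\qquad\frac1d\iint\|O\|_F^2\,d\mu\,d\mu=\tau(J\Sigma J\Sigma).$$
Hölder's inequality with exponents $4,4,2$, followed by (13) and (16), yields
$$Z^4\le\frac{\beta^2}\epsilon\,V\,\tau(J\Sigma J\Sigma)^2\le C\beta^2\delta .$$
Together with (17), this proves (11), and hence the theorem. ∎
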